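# THE DIMENSION OF NEWTON'S ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Newton's method for a metrically regular generalized equation $f(p,x)+F(x)\ni0$ from $\mathbb R^n$ to $\mathbb R^m$, where $F$ has closed graph and $D_xf$ is Lipschitz. We measure the set of convergent Newton sequences by its mean dimension, the number of degrees of freedom per step. This number is at least half the local Assouad spectrum at $1/2$ of the solution set, hence at least half its local box dimension. Every nonempty compact set is the solution set of an equation for which the first bound is attained. If $F$ is semialgebraic, no dimension is lost: the mean dimension lies between the local Assouad dimension of the solution set and $d=\dim\operatorname{gph}F-m$, where the dimension of the graph is also local. For such $F$, even when $f$ is only $C^1$, the local solution sets for all nearby parameters are $d$-rectifiable and have uniformly bounded $d$-dimensional measure.

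**Key Words.** Newton's method, generalized equation, metric regularity, Lyusternik theorem, mean dimension, Assouad spectrum, semialgebraic mapping.

**AMS Subject Classification.** 49J53, 65J15, 28A75, 28A80, 14P10.

## 1 Introduction

The theorem of Lyusternik [13] contains a count of dimensions. If $f:\mathbb R^n\to\mathbb R^m$ is $C^1$ and $Df(\bar x)$ is surjective, then the level sets of $f$ near $\bar x$ have dimension $n-m$. So do the level sets of its linearizations, and hence every step of Newton's method leaves $n-m$ free parameters. For nonsmooth and set-valued mappings, surjectivity is replaced by metric regularity. The Lyusternik–Graves theorem transfers this property between a mapping and its linearization, but it does not count dimensions. Indeed, Csörnyei [4] constructed a metrically regular Lipschitz function from $\mathbb R^3$ to $\mathbb R^2$ with a level set that contains a plane.

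Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov [1] studied the generalized equation

$$f(p,x)+F(x)\ni0 \tag{1}$$

and the Newton iteration

$$x_{k+1}\in T_p(x_k),\qquad T_p(u):=\{x\mid f(p,u)+D_xf(p,u)(x-u)+F(x)\ni0\}. \tag{2}$$

Let $S(p)$ be the solution set of (1), and let $\Xi(p,u)$ be the set of convergent sequences (2) with $x_0=u$. They proved that $\Xi$ has the Aubin property at a solution $(\bar p,\bar x)$ when

$$G(x):=f(\bar p,\bar x)+D_xf(\bar p,\bar x)(x-\bar x)+F(x) \tag{3}$$

is metrically regular at $\bar x$ for $0$. Under strong metric regularity, $\Xi(p,u)$ is locally a single sequence [1, 7]. We ask how large it is otherwise. *How many degrees of freedom does Newton's iteration have per step, and are they those of the solution set?*

In Section 2 we compare the solution sets with those of one linearization. For semialgebraic $F$ and $C^1$ data $f$, metric regularity makes $d=\dim\operatorname{gph}F-m$ a local upper bound on dimension for every nearby parameter, with a uniform estimate of the $d$-dimensional measure (Corollary 2.4). In Section 3 we assume that $D_xf$ is Lipschitz and introduce the entropy and the mean dimension of the iteration.

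Our main result is Theorem 4.1 in Section 4. Under metric regularity, Newton's iteration retains at least half of the dimension of the solution set, and all of it when $F$ is semialgebraic. The relevant dimension in the general case compares the scales $R$ and $R^2$. In Section 5 we show that the general bound cannot be improved for any prescribed compact solution set.

As an illustration, let $K\subset\mathbb R^l$ be a closed convex semialgebraic cone, such as the cone of positive semidefinite matrices, and consider the complementarity system

$$K\ni\varphi(x)-p_1\ \perp\ \psi(x)-p_2\in K^*,\qquad x\in\mathbb R^n .$$

This is (1) with $f=p-(\varphi,\psi)$ and with $F$ constantly equal to the set of complementary pairs. That set has dimension $l$ in $\mathbb R^{2l}$, so $d=n-l$. If $\varphi$ and $\psi$ are $C^1$, metric regularity alone gives a local bound on the $(n-l)$-dimensional measure of all perturbed feasible sets. Neither strict complementarity nor nondegeneracy is needed. If the derivatives are Lipschitz, then $n-l$ is also the largest mean dimension of Newton's iteration at nearby solutions.

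For generic parameters, dimension counts of this kind follow from Sard-type theorems; see Ioffe [11] for tame mappings. When all the data are semialgebraic, covering estimates are classical [17]. For square systems, isolation of the solutions under metric regularity was studied by Fusek [10], and the recent paper [16] treats the definable case. Here the parameter is not generic, $f$ is not definable, and the solutions need not be isolated.

Sets that are close to model sets at all points and scales obey dimension bounds [2, 15], but in general no measure bounds. We obtain measure bounds because, at each point, a single model serves at all scales. The stopping-time argument used for this comes from David and Semmes [5], and the idea of counting exceptional scales appears in [3, 14]. Mean dimension in the metric form used here is due to Lindenstrauss and Weiss [12]. To our knowledge, the size of $\Xi$ has not been studied before.

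We now fix the notation. The parameter space $P$ is a Banach space, $f:P\times\mathbb R^n\to\mathbb R^m$ and $F:\mathbb R^n\rightrightarrows\mathbb R^m$. Norms on $\mathbb R^n$ are Euclidean, and $\mathbb B_r(x)$ is the closed ball. The letter $C$ denotes constants that may change from line to line.

**Definition 1.1 (metric regularity).** *A mapping $G$ with $0\in G(\bar x)$ is metrically regular at $\bar x$ for $0$ if, for some $\kappa$,*

$$\operatorname{dist}(x,G^{-1}(y))\le\kappa\operatorname{dist}(y,G(x))\quad\text{for all }(x,y)\text{ near }(\bar x,0).$$

*It is strongly metrically regular there if, in addition, $G^{-1}$ has a single-valued localization. The parameterization in (1) is ample if $D_pf(\bar p,\bar x)$ is surjective.*

A set is *$\varepsilon$-separated* if its mutual distances exceed $\varepsilon$. Let $N(A,\varepsilon)$ be the largest cardinality of an $\varepsilon$-separated subset of $A$. A maximal such subset is an *$\varepsilon$-net*: every point of $A$ lies within $\varepsilon$ of it. In $\mathbb R^n$, multiplying $\varepsilon$ by a constant changes $N(A,\varepsilon)$ by a bounded factor.

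**Definition 1.2 (dimensions).** *For a nonempty bounded set $A\subset\mathbb R^n$, put*

$$\dim_BA=\limsup_{\varepsilon\to0}\frac{\log N(A,\varepsilon)}{\log(1/\varepsilon)},\qquad \dim_{1/2}A=\limsup_{R\to0}\ \sup_{a\in A}\frac{\log N(A\cap\mathbb B_R(a),R^2)}{\log(1/R)} .$$

*The Assouad dimension $\dim_{\rm As}A$ is the infimum of those $\alpha$ for which some $C$ satisfies $N(A\cap\mathbb B_R(a),\varepsilon)\le C(R/\varepsilon)^\alpha$ for all $a\in A$ and $0<\varepsilon\le R$. For each of these notions, the local dimension at $s\in A$ is $\dim(A;s)=\lim_{r\to0}\dim(A\cap\mathbb B_r(s))$.*

The number $\dim_{1/2}A$ is the Assouad spectrum of Fraser and Yu at $1/2$. One has $\dim_B\le\dim_{1/2}\le\dim_{\rm As}$; see [9]. On a $C^1$ manifold, all three local dimensions equal the usual one.

*Definable* means definable in a fixed o-minimal structure on the real field. The reader may take it to mean semialgebraic. We use the following facts from [8].

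- The members of a definable family have a bounded number of connected components.
- For a definable map on $A$, the points whose fibers have dimension $j$ form a definable set of dimension at most $\dim A-j$.
- A definable set is a finite union of $C^1$ cells, and the frontier of a nonempty definable set has smaller dimension than the set.

## 2 A Lyusternik theorem for definable mappings

We begin with a form of the entropy estimate of Vitushkin; see [17]. For $I\subset\{1,\dots,n\}$, let $\pi_I$ be the coordinate projection onto $\mathbb R^I$. Put

$$W_j(A,\varepsilon)=\sum_{|I|\ge j}\varepsilon^{-|I|}\operatorname{vol}_{|I|}(\pi_IA),$$

where the term with $I=\emptyset$ equals $1$ if $A$ is nonempty.

**Lemma 2.1.** *For a definable family of bounded sets $A\subset\mathbb R^n$ there is $C$ such that*

$$C^{-1}W_0(A,\varepsilon)\le N(A,\varepsilon)\le C\,W_0(A,\varepsilon)$$

*for all members $A$ and all $\varepsilon>0$. In particular, $N(A,\varepsilon)\le C(R/\varepsilon)^j$ if $\dim A\le j$ and $A$ lies in a ball of radius $R\ge\varepsilon$.*

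**Proof.** The first inequality follows by projecting a cover of $A$ by $N(A,\varepsilon)$ balls of radius $\varepsilon$.

For the second, take a grid of closed cubes of side $\varepsilon$. In each cube that meets $A$, choose a face of least dimension that meets $A$. The set $A$ misses the relative boundary of this face. Hence the relative interior of the face contains a whole component of the intersection of $A$ with the affine hull of the face. Each such component is charged to at most $2^n$ cubes, and each affine hull carries a bounded number of components.

Thus $N(A,\varepsilon)$ is at most a constant times the total number of grid points in the sets $\pi_IA$. The average of this number over all translates of the grid is $W_0(A,\varepsilon)$. □

In the next lemma, the set $E$ need not be definable. We call a set *$d$-rectifiable* if it lies in countably many $d$-dimensional Lipschitz graphs.

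**Lemma 2.2 (sets with definable models).** *Let $\{Z_t\}$ be a definable family of subsets of $\mathbb R^n$ of dimension at most $d$, where $0\le d\le n$. There exist $\theta>0$ and $C$ with the following property. Suppose that $E\subset\mathbb R^n$ and that for every $a\in E$ there is $t$ with*

$$\operatorname{dist}(b,Z_t)\le\theta\|b-a\|\quad\text{for all }b\in E. \tag{4}$$

*Then $E$ is $d$-rectifiable and*

$$N(E\cap\mathbb B_R(x),\varepsilon)\le C(R/\varepsilon)^d\quad\text{for all }x\in\mathbb R^n,\ 0<\varepsilon\le R. \tag{5}$$

**Proof.** *Step 1: a good projection at each radius.* Consider the definable family of subsets of the unit sphere

$$A_{t,a,\rho}=\{(z-a)/\rho\mid z\in Z_t,\ \|z-a\|=\rho\}.$$

We claim that there are $\eta\in(0,1]$ and orthogonal projections $\Pi_1,\dots,\Pi_K$ of rank $d$ such that, whenever $\dim A_{t,a,\rho}\le d-1$, some $i$ satisfies

$$\|\Pi_iv\|\ge\eta\quad\text{for all }v\in A_{t,a,\rho}. \tag{6}$$

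For $d=0$ the sets in question are empty and the claim is trivial. For $d\ge1$, such a set has an $\eta$-net with at most $C\eta^{1-d}$ points, by Lemma 2.1. For a unit vector $v$, a uniformly random projection $\Pi$ of rank $d$ satisfies $\|\Pi v\|\le3\eta$ with probability at most $C\eta^d$. Fix $\eta$ so small that the product of these two bounds is less than $1$. Then some $\Pi$ satisfies $\|\Pi v\|\ge2\eta$ on the whole set. It remains to take for $\{\Pi_i\}$ an $\eta$-net of all projections of rank $d$, in the operator norm.

*Step 2: boundedly many exceptional radii.* For fixed $t$ and $a$, only finitely many $\rho$ have $\dim A_{t,a,\rho}\ge d$. Add to these radii the positive boundary points of the $K$ definable sets $\{\rho>0\mid(6)\text{ holds}\}$. The resulting set has at most $M$ points, with $M$ independent of $t$ and $a$. On each component of its complement in $(0,\infty)$, one index $i$ satisfies (6) throughout.

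Put $\theta=\eta/8$ and $\lambda=\eta/2$. For $a\in E$, choose $t$ as in (4) and denote the set of exceptional radii by $\Sigma(a)$. If $(\sigma,\tau)$ is a component of its complement, with index $i$, then

$$\|\Pi_i(b-a)\|\ge\lambda\|b-a\|\quad\text{for }b\in E\text{ with }2\sigma<\|b-a\|<\tau/2. \tag{7}$$

Indeed, some $z\in Z_t$ satisfies $\|z-b\|\le\frac\eta4\|b-a\|$. Then $\|z-a\|$ lies in $(\sigma,\tau)$ and is at least $\frac34\|b-a\|$, so (6) gives (7).

Apply (7) to the first component $(0,\tau)$ at each point, and sort the points of $E$ by the index $i$ and by a rational lower bound for $\tau$. Each of these countably many classes is locally a Lipschitz graph over a subset of the range of $\Pi_i$. Hence $E$ is $d$-rectifiable.

*Step 3: induction on the exceptional radii.* We prove the following statement by induction on $l$. The case $l=M$ gives (5).

> Let $A\subset E$ be $\varepsilon$-separated, with $\operatorname{diam}A\le R$ and $\varepsilon\le R$. If every $\Sigma(a)$, $a\in A$, has at most $l$ points in $(0,2R]$, then $\#A\le C_l(R/\varepsilon)^d$.

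Let $\rho(a)$ be the largest point of $\Sigma(a)\cap(0,2R]$, or $0$ if there is none. By (7), at the cost of a factor $K$, we may assume that one projection $\Pi$ satisfies

$$\|\Pi(b-a)\|\ge\lambda\|b-a\|\quad\text{for }a,b\in A\text{ with }\|b-a\|>2\rho(a). \tag{8}$$

If $l=0$, then $\Pi$ maps $A$ injectively onto a $\lambda\varepsilon$-separated subset of a $d$-dimensional ball of radius $R$, and the statement follows.

Let $l\ge1$, and define on the finite set $A$ the function

$$\delta(a)=\varepsilon+\min_{b\in A}\{\rho(b)+\|a-b\|\}.$$

It is 1-Lipschitz, and $\varepsilon\le\delta(a)\le\varepsilon+\rho(a)\le3R$. Repeatedly choose a remaining point $a_\nu$ with the largest value $\delta_\nu=\delta(a_\nu)$, and remove the set $A_\nu$ of remaining points within $\delta_\nu/10$ of it. This partitions $A$, and

$$\|a_\nu-a_{\nu'}\|>\max\{\delta_\nu,\delta_{\nu'}\}/10\quad\text{for }\nu\ne\nu'. \tag{9}$$

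Let $D_\nu$ be the ball in the range of $\Pi$ with center $\Pi a_\nu$ and radius $\lambda\delta_\nu/2$. We show that these balls have bounded overlap. Suppose that $D_\nu$ meets $D_{\nu'}$, and choose $b\in A$ with $\rho(b)+\|a_\nu-b\|\le\delta_\nu$. By (8), either $\|a_{\nu'}-b\|\le2\delta_\nu$, or

$$\lambda\|a_{\nu'}-b\|\le\|\Pi(a_{\nu'}-a_\nu)\|+\|a_\nu-b\|\le\tfrac\lambda2(\delta_\nu+\delta_{\nu'})+\delta_\nu .$$

Since $\lambda\le1/2$, both cases give $\|a_{\nu'}-a_\nu\|\le\delta_{\nu'}/2+2\delta_\nu/\lambda$. Together with $\delta_{\nu'}\le\delta_\nu+\|a_{\nu'}-a_\nu\|$, this yields

$$\|a_{\nu'}-a_\nu\|\le(1+4/\lambda)\delta_\nu .$$

By (9), the number of such indices $\nu'$ is bounded in terms of $n$ and $\lambda$. All the $D_\nu$ lie in one ball of radius $2R$, so comparison of $d$-dimensional volumes gives

$$\sum_\nu\delta_\nu^d\le CR^d. \tag{10}$$

If $\delta_\nu\le4\varepsilon$, then $A_\nu$ is a single point, and $\#A_\nu\le(\delta_\nu/\varepsilon)^d$. Otherwise put $R_\nu=\delta_\nu/4$. Then $\varepsilon\le R_\nu$ and $\operatorname{diam}A_\nu\le R_\nu$, and every $a\in A_\nu$ satisfies

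$$\rho(a)\ge\delta(a)-\varepsilon\ge\tfrac9{10}\delta_\nu-\tfrac14\delta_\nu>2R_\nu .$$

Hence $\Sigma(a)$ has at most $l-1$ points in $(0,2R_\nu]$, and the induction hypothesis gives $\#A_\nu\le C_{l-1}(\delta_\nu/\varepsilon)^d$. Summing over $\nu$ and using (10) completes the proof. □

**Theorem 2.3 (Lyusternik theorem for definable mappings).** *Let $G:\mathbb R^n\rightrightarrows\mathbb R^m$ be definable, with closed graph, and metrically regular at $\bar x$ for $0$. Let $d+m$ be the local dimension of $\operatorname{gph}G$ at $(\bar x,0)$. Then $d\ge0$, and there are positive $r$, $\mu$ and $C$ with the following property. For every $D\subset\mathbb B_r(\bar x)$ and every $\mu$-Lipschitz function $g:D\to\mathbb R^m$ with $\sup\|g\|\le\mu$, the set*

$$E=\{x\in D\mid g(x)+G(x)\ni0\}$$

*is $d$-rectifiable and satisfies (5).*

**Proof.** Choose an open ball $O$ of radius $2r$ about $\bar x$ and an open ball $V$ about $0$ such that metric regularity holds on $O\times V$ with constant $\kappa$, and $\operatorname{gph}G\cap(O\times V)$ has dimension $d+m$. For $y\in V$ put $Z_y=G^{-1}(y)\cap O$. These sets are nonempty for small $y$, so $d\ge0$.

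We first show that $\dim Z_y\le d$ for every $y\in V$. The points where this fails form a definable set of dimension less than $m$. So a given $y$ is the limit of points $y_j$ with $\dim Z_{y_j}\le d$. By metric regularity, $\operatorname{dist}(x,Z_{y_j})\to0$ for each $x\in Z_y$. Lemma 2.1 then gives, for $\varepsilon\le r$,

$$N(Z_y,\varepsilon)\le\liminf_jN(Z_{y_j},\varepsilon)\le C(r/\varepsilon)^d .$$

Hence $\dim Z_y\le d$.

Take $\theta$ from Lemma 2.2 for the family $\{Z_y\}$. Choose $\mu$ with $\mathbb B_\mu(0)\subset V$ and $\kappa\mu\le\min\{\theta,1/3\}$. For $a,b\in E$ and $y=-g(a)$, the inclusion $-g(b)\in G(b)$ gives

$$\operatorname{dist}(b,G^{-1}(y))\le\kappa\|g(a)-g(b)\|\le\kappa\mu\|a-b\|\le2r/3 .$$

A point of $G^{-1}(y)$ nearest to $b$ therefore lies in $O$. Thus (4) holds, and Lemma 2.2 applies. □

For the equation (1) with definable $F$, we write from now on

$$d=\big(\text{local dimension of }\operatorname{gph}F\text{ at }(\bar x,-f(\bar p,\bar x))\big)-m. \tag{11}$$

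**Corollary 2.4 (uniform measure bound).** *Let $\bar x\in S(\bar p)$, let $f$ be $C^1$ near $(\bar p,\bar x)$, and let $F$ be definable with closed graph. Suppose that the mapping $G$ in (3) is metrically regular at $\bar x$ for $0$. Then there are neighborhoods $Q$ of $\bar p$ and $U$ of $\bar x$ such that all the sets*

$$E=S(p)\cap U\quad\text{and}\quad E=T_p(u)\cap U,\qquad p\in Q,\ u\in U,$$

*are $d$-rectifiable and satisfy (5) with one constant. In particular, their Hausdorff measures satisfy $\mathcal H^d(E\cap\mathbb B_R(x))\le CR^d$.*

**Proof.** The graph of $G$ is the image of $\operatorname{gph}F$ under an affine isomorphism. The inclusions that define $S(p)$ and $T_p(u)$ have the form $g(x)+G(x)\ni0$. For small $Q$ and $U$, both the supremum norm and the Lipschitz constant of $g$ on $U$ are at most $\mu$. □

Metric regularity is essential here, since every closed set is the zero set of a smooth function.

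## 3 Entropy of Newton's method under metric regularity

In this section and the next, we work under the hypotheses of [1], in finite dimensions.

**Standing assumptions:** *We have $\bar x\in S(\bar p)$. Near $(\bar p,\bar x)$, the function $f$ is $C^1$ and $D_xf$ is Lipschitz. The mapping $F$ has closed graph, and $G$ is metrically regular at $\bar x$ for $0$.*

Write $G_{p,u}(x)=f(p,u)+D_xf(p,u)(x-u)+F(x)$. By [1, Corollary 3.1], there is $\kappa$ such that

$$\operatorname{dist}(x,G_{p,u}^{-1}(y))\le\kappa\operatorname{dist}(y,G_{p,u}(x))\quad\text{for }(p,u,x,y)\text{ near }(\bar p,\bar x,\bar x,0). \tag{12}$$

The next two estimates are contained in the proofs of [1, Theorem 3.2 and Lemma 4.1].

**Lemma 3.1.** *There are a neighborhood $Q$ of $\bar p$, a ball $U=\mathbb B_{\bar r}(\bar x)$ and $\gamma>0$ with $\gamma\bar r\le1/2$ such that, for $p\in Q$ and $u,u',x\in U$,*

$$\operatorname{dist}(x,T_p(u))\le\gamma\|x-u\|^2\quad\text{if }x\in S(p), \tag{13}$$

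$$\operatorname{dist}(x,T_p(u))\le\tfrac12\|u-u'\|\quad\text{if }x\in T_p(u'). \tag{14}$$

**Proof.** Let $L>0$ be a Lipschitz constant of $D_xf$. By Taylor's formula, $\operatorname{dist}(0,G_{p,u}(x))$ is at most $\frac L2\|x-u\|^2$ in the first case. In the second case it is at most

$$\tfrac L2\|u-u'\|^2+L\|u-u'\|\,\|x-u'\|\le3L\bar r\|u-u'\| .$$

Apply (12) and take $\bar r$ small. □

The sets $T_p(u)$ are closed, so these distances are attained. When $F$ is definable, we shrink $Q$ and $U$ so that Corollary 2.4 also holds on them.

For a ball $B$, let $\Xi_k(p,B)$ be the set of initial segments $(x_0,\dots,x_k)$ of the convergent Newton sequences for $p$ that lie in $B$. We give it the norm $\max_j\|x_j\|$. The *entropy at resolution $\varepsilon$* is

$$h(p,B,\varepsilon)=\limsup_{k\to\infty}\frac1k\log N(\Xi_k(p,B),\varepsilon).$$

The *mean dimension* of Newton's iteration at a solution $s\in S(p)$ is

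$$\operatorname{mdim}(p,s)=\lim_{r\to0}\ \limsup_{\varepsilon\to0}\frac{h(p,\mathbb B_r(s),\varepsilon)}{\log(1/\varepsilon)} .$$

The outer limit exists by monotonicity. Informally, mean dimension $\alpha$ means that about $\varepsilon^{-\alpha k}$ Newton sequences can be told apart, at accuracy $\varepsilon$, from their first $k$ steps.

**Lemma 3.2 (counting Newton sequences).** *Let $p\in Q$, $B=\mathbb B_R(a)\subset U$ and $\varepsilon>0$.*

*(i) If $a\in S(p)$, then $h(p,B,\varepsilon)\ge\inf_{u\in B}\log N(T_p(u)\cap B,\varepsilon)$.*

*(ii) If $B'=\mathbb B_{R'}(a)\subset U$ and $R'\ge R+\varepsilon$, then $h(p,B,2\varepsilon)\le\sup_{u\in B'}\log N(T_p(u)\cap B',\varepsilon/2)$.*

**Proof.** (i) Denote the infimum by $\log M$. Start from $a$, and at each step choose among $M$ $\varepsilon$-separated points of $T_p(x_j)\cap B$. This produces $M^k$ segments, which are $\varepsilon$-separated. By (13), from any $u\in B$ there is a Newton step that reduces the distance to $a$ at least by half. So every segment extends to a Newton sequence in $B$ that converges to $a$.

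(ii) Denote the supremum by $\log M$. Fix an $\varepsilon$-net of $B$ and, for each $u\in B'$, an $\varepsilon/2$-net of $T_p(u)\cap B'$. Given a Newton sequence $\{x_j\}$ in $B$, choose $\hat x_0$ in the first net within $\varepsilon$ of $x_0$.

Suppose that $\hat x_j\in B'$ lies within $\varepsilon$ of $x_j$. By (14), some point of $T_p(\hat x_j)$ lies within $\varepsilon/2$ of $x_{j+1}$, and hence in $B'$. So the net attached to $\hat x_j$ contains a point $\hat x_{j+1}$ within $\varepsilon$ of $x_{j+1}$.

There are at most $N(B,\varepsilon)M^k$ possible strings $(\hat x_0,\dots,\hat x_k)$, and two segments with the same string are within $2\varepsilon$ of each other. □

**Lemma 3.3 (from solutions to steps).** *Let $p\in Q$, $a\in S(p)$, $B=\mathbb B_{2R}(a)\subset U$ and $9\gamma R^2\le\varepsilon\le R$. Then*

$$N(T_p(u)\cap B,\varepsilon)\ge N(S(p)\cap\mathbb B_R(a),3\varepsilon)\quad\text{for every }u\in B .$$

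**Proof.** Each $b\in S(p)\cap\mathbb B_R(a)$ satisfies $\|b-u\|\le3R$. By (13), some point of $T_p(u)$ lies within $\varepsilon$ of $b$, and this point belongs to $B$. Moving the points of a $3\varepsilon$-separated set in this way leaves them $\varepsilon$-separated. □

These lemmas already give a dynamical counterpart of [1, Theorem 4.4].

**Corollary 3.4 (strong regularity and entropy).** *If $G$ is strongly metrically regular at $\bar x$ for $0$, then for some ball $B$ about $\bar x$ we have $h(p,B,\varepsilon)=0$ for all $p$ near $\bar p$ and all $\varepsilon>0$. If it is not, and the parameterization is ample, then for every ball $B$ about $\bar x$ there are parameters $p$ arbitrarily close to $\bar p$ with $h(p,B,\varepsilon)\ge\log2$ for some $\varepsilon>0$.*

**Proof.** In the first case, write $G_{p,u}=g+G$ and let $\sigma$ be the Lipschitz localization of $G^{-1}$. For $(p,u)$ near $(\bar p,\bar x)$, the points of $T_p(u)$ in a fixed small ball about $\bar x$ are fixed points of the contraction $x\mapsto\sigma(-g(x))$. There is at most one such point, and Lemma 3.2(ii) applies.

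For the second case, recall that under ample parameterization and metric regularity, local uniqueness in (1) implies strong metric regularity of $G$; see [6, Theorem 5F.5] and the proof of [1, Theorem 4.4]. Hence there are $p$ arbitrarily close to $\bar p$ and distinct $a,b\in S(p)$ arbitrarily close to $\bar x$. Apply Lemmas 3.3 and 3.2(i) with $R=\|a-b\|$ and $\varepsilon=R/4$. □

## 4 A dimension theorem for Newton's method

We can now state the main result.

**Theorem 4.1 (dimension of Newton's iteration).** *Under the standing assumptions, let $p\in Q$ and $s\in S(p)\cap\operatorname{int}U$.*

*(i) We always have*

$$\operatorname{mdim}(p,s)\ \ge\ \tfrac12\dim_{1/2}(S(p);s)\ \ge\ \tfrac12\dim_B(S(p);s). \tag{15}$$

*(ii) If $F$ is definable and $d$ is given by (11), then*

$$\dim_{\rm As}(S(p);s)\ \le\ \operatorname{mdim}(p,s)\ \le\ d. \tag{16}$$

*(iii) If $F$ is definable and the parameterization is ample, then there are pairs $(p,s)$ arbitrarily close to $(\bar p,\bar x)$ such that $S(p)$ is a $C^1$ manifold of dimension $d$ near $s$. At these pairs, both inequalities in (16) are equalities.*

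**Proof.** Fix $r>0$ with $\mathbb B_{3r}(s)\subset U$, and put $E=S(p)\cap\mathbb B_r(s)$.

(i) For $a\in E$ and small $R$, apply Lemmas 3.3 and 3.2(i) with $\varepsilon=9\gamma R^2$. Since $\mathbb B_{2R}(a)\subset\mathbb B_{2r}(s)$, we get

$$h(p,\mathbb B_{2r}(s),9\gamma R^2)\ge\log N(E\cap\mathbb B_R(a),27\gamma R^2)\ge\log N(E\cap\mathbb B_R(a),R^2)-C .$$

Take the supremum over $a$ and divide by $\log(1/\varepsilon)=2\log(1/R)+O(1)$. Letting $R\to0$ and then $r\to0$ gives (15).

(ii) Corollary 2.4 and Lemma 3.2(ii) give $h(p,\mathbb B_{2r}(s),\varepsilon)\le d\log(1/\varepsilon)+C$ for small $\varepsilon$. This proves the upper bound.

For the lower bound, let $j$ be the least integer with $j\ge\dim_{\rm As}E$. We may assume that $j\ge1$. The idea is that a definable set which looks more than $(j-1)$-dimensional at one resolution is at least $j$-dimensional at all finer ones.

The sets $A=T_p(u)\cap\mathbb B_{2R}(a)$ belong to one definable family, parameterized by an affine function and a ball. By Lemma 2.1 there is $C_1$ such that all of them satisfy

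$$N(A,\eta R)\le C_1\eta^{1-j}+C_1W_j(A,\eta R)\quad\text{for }0<\eta\le1 .$$

If $N(A,\eta R)\ge2C_1\eta^{1-j}$, it follows that $W_j(A,\eta R)\ge1$. Using Lemma 2.1 again, we then obtain

$$N(A,\varepsilon)\ge C^{-1}W_j(A,\varepsilon)\ge C^{-1}(\eta R/\varepsilon)^j\quad\text{for all }\varepsilon\le\eta R. \tag{17}$$

We claim that, for some $\eta\in(0,1/3)$, there are arbitrarily small $R$ and points $a\in E$ with

$$N(E\cap\mathbb B_R(a),3\eta R)\ge2C_1\eta^{1-j}. \tag{18}$$

Suppose not. Then for each $\eta$, all sets $E\cap\mathbb B_R(a)$ with $a\in E$ and $R$ small enough are covered by at most $2C_1\eta^{1-j}$ balls of radius $3\eta R$ centered in $E$. Iterating this covering gives

$$\dim_{\rm As}E\le\frac{\log(2C_1\eta^{1-j})}{\log(1/(3\eta))}.$$

The right side tends to $j-1$ as $\eta\to0$, contrary to the choice of $j$.

Fix $\eta$, $R$ and $a$ as in (18), with $R\le r/2$ and $9\gamma R\le\eta$. Lemma 3.3, applied at resolution $\eta R$, shows that (17) holds for $A=T_p(u)\cap\mathbb B_{2R}(a)$ and every $u\in\mathbb B_{2R}(a)$. By Lemma 3.2(i),

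$$h(p,\mathbb B_{2r}(s),\varepsilon)\ge j\log(1/\varepsilon)-O(1)\quad\text{as }\varepsilon\to0 .$$

Since $j\ge\dim_{\rm As}(S(p);s)$ and $r$ is arbitrarily small, the lower bound follows.

(iii) By cell decomposition, there are points $(s,y)\in\operatorname{gph}F$ arbitrarily close to $(\bar x,-f(\bar p,\bar x))$ near which $\operatorname{gph}F$ is a $C^1$ manifold of dimension $d+m$. Since $D_pf(\bar p,\bar x)$ is surjective, the implicit function theorem gives $p$ close to $\bar p$ with $f(p,s)=-y$.

By (12), $G_{p,s}$ is metrically regular at $s$ for $0$. By the Lyusternik–Graves theorem [1, Corollary 2.4], so is $f(p,\cdot)+F$. Thus, for small $w$, the equation $f(p,x)+v=w$ has a solution $(x,v)\in\operatorname{gph}F$ within $O(\|w\|)$ of $(s,y)$. It follows that the $C^1$ function $(x,v)\mapsto f(p,x)+v$ on $\operatorname{gph}F$ is a submersion at $(s,y)$.

Its zero set is therefore a $d$-dimensional manifold near $(s,y)$. This zero set is the graph of $-f(p,\cdot)$ over $S(p)$, so $S(p)$ is a $d$-dimensional $C^1$ manifold near $s$. Now (16) gives the equalities. □

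At a particular parameter, either inequality in (16) can be strict.

For the first, take $n=2$, $f(p,x)=-p-x_1^2$ and $F(x)=x_1^2+\{t\mid|t|\ge|x_2|\}$. Then $S(0)$ is a line, while $T_0(u)=\{x\mid|x_2|\le(x_1-u_1)^2\}$. For any ball $B$ about $0$, the area of $T_0(u)\cap B$ is bounded away from zero for $u\in B$. Hence $\operatorname{mdim}(0,0)=2$ by Lemma 3.2(i).

For the second, take $n=1$, $f(p,x)=-p$ and $F(x)=\{t\mid|t|\ge|x|\}$. Then $d=1$, but $T_0(u)=\{0\}$ and $\operatorname{mdim}(0,0)=0$.

## 5 Equations with a prescribed solution set

We now show that the first bound in (15) is the best one that can be stated in terms of the solution set.

**Theorem 5.1 (attainment of the general bound).** *Let $E\subset\mathbb R^n$ be nonempty and compact, and let $f(p,x)=-p-\|x\|^2$ for $p\in\mathbb R$. There is $F:\mathbb R^n\rightrightarrows\mathbb R$ such that $S(0)=E$ and, for every $s\in E$, the standing assumptions and ample parameterization hold at $(0,s)$ and*

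$$\operatorname{mdim}(0,s)=\tfrac12\dim_{1/2}(E;s).$$

**Proof.** Choose nested sets $E_0\subset E_1\subset\cdots$, where $E_j$ is a maximal $2^{-j}$-separated subset of $E$. For each $z\in E_{j+1}$ choose $z'\in E_j$ with $\|z-z'\|\le2^{-j}$, taking $z'=z$ if $z\in E_j$. Let $\phi_{j,z}$ be the affine function on $[2^{-j-1},2^{-j}]$ that takes the values $z$ and $z'$ at the left and right ends. It is 2-Lipschitz. Define

$$\Lambda(t)=\{\phi_{j,z}(|t|)\mid z\in E_{j+1}\}\quad\text{for }2^{-j-1}\le|t|\le2^{-j},$$

together with $\Lambda(0)=E$ and $\Lambda(t)=E_0$ for $|t|\ge1$.

The definitions agree at $|t|=2^{-j}$, where $\Lambda(t)=E_j$. The mapping $\Lambda$ has compact values and is 2-Lipschitz in the Pompeiu–Hausdorff distance. So $\Lambda^{-1}$ has closed graph and is metrically regular at every point of its graph.

Put $F(x)=\|x\|^2+\Lambda^{-1}(x)$. Then $f(0,\cdot)+F=\Lambda^{-1}$, and [1, Corollary 2.4] gives the metric regularity of its linearizations. Ample parameterization is clear. A direct computation gives

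$$S(p)=\Lambda(p),\qquad T_p(u)=\{x\mid x\in\Lambda(p-\|x-u\|^2)\}.$$

By (15), only the upper bound on $\operatorname{mdim}(0,s)$ remains to be proved. Take $r\le1/40$ so small that Lemma 3.1 holds on $B'=\mathbb B_{2r}(s)$. Put $E'=E\cap\mathbb B_{3r}(s)$ and choose $\alpha>\dim_{1/2}E'$. Then

$$N(E'\cap\mathbb B_{2R}(u),R^2/2)\le CR^{-\alpha}\quad\text{for all }u\in\mathbb R^n,\ 0<R\le1. \tag{19}$$

Fix $u\in B'$. We sort the points $x\in T_0(u)\cap B'$ by the value of $t(x)=\|x-u\|^2$, which is at most $16r^2\le r$.

If $2^{-j-1}\le t(x)\le2^{-j}$, then $x=\phi_{j,z}(t(x))$ for some $z\in E_{j+1}$, and

$$\|z-x\|\le2(t(x)-2^{-j-1})\le t(x).$$

Hence $z\in E'$ and $\|z-u\|\le2\cdot2^{-j/2}$. By (19), there are at most $C2^{j\alpha/2}$ such points $z$. Each of them gives at most one $x$, because $\phi_{j,z}\circ t$ has Lipschitz constant at most $16r<1$ on its domain in $B'$. Summing over $j$, we find at most $C\varepsilon^{-\alpha/2}$ points with $t(x)>\varepsilon$.

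If $t(x)\le\varepsilon$, the same estimate places $x$ within $\varepsilon$ of $E'\cap\mathbb B_{2\sqrt\varepsilon}(u)$. This includes the case $t(x)=0$, where $x\in E$. By (19), a $3\varepsilon$-separated set of such points has at most $C\varepsilon^{-\alpha/2}$ elements.

Altogether, $N(T_0(u)\cap B',3\varepsilon)\le C\varepsilon^{-\alpha/2}$ uniformly in $u\in B'$. Lemma 3.2(ii) gives

$$h(0,\mathbb B_r(s),\varepsilon)\le\tfrac\alpha2\log(1/\varepsilon)+C .$$

Let $\alpha$ decrease to $\dim_{1/2}E'$, and then let $r\to0$. □

For example, if $E$ is a ball in $\mathbb R^n$, this iteration has exactly $n/2$ degrees of freedom per step, although its solution set has dimension $n$.

The construction also shows that definability of $F$ cannot be dropped from Corollary 2.4, even if (11) is read with Hausdorff dimension. For $n=m=1$, the graph of $F$ lies in countably many smooth arcs, so the count (11) gives $d=0$. Yet $S(0)$ may be an interval.

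We close with a question that we have not settled. The constant $\mu$ in Theorem 2.3 depends on the complexity of $G$, whereas the Lyusternik–Graves theorem requires only $\kappa\mu<1$. We do not know whether the measure bound holds throughout that range.
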